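# Inverse Optimization and the Traveling Salesman Problem: Exact Optimality after a Constant-Factor Perturbation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahuja and Orlin proposed judging a heuristic solution by how much the costs must change before that solution becomes exactly optimal. We show that the symmetric metric traveling salesman problem admits a constant guarantee in this measure. Given a finite rational metric $c$, we find in deterministic polynomial time a metric $d$ with $c \le d \le 72c$ and a Hamiltonian cycle that is optimal for $d$. The factor improves to $11+\varepsilon$ if the running time may also be polynomial in $1/\varepsilon$ and in the ratio of the largest distance to the smallest. The same bounds hold for closed walks visiting all nodes of a connected undirected graph with arbitrary positive rational edge costs. For closed walks in directed graphs, no constant factor is attainable unless P = NP. The main tool is a single matching computation that either improves a tour under an auxiliary objective or proves it globally optimal under explicitly perturbed costs.

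## 1. INTRODUCTION

An approximation algorithm gives a nearly correct answer for the given data. When the data are only estimates, it is just as natural to ask for a correct answer for nearby data. Ahuja and Orlin [1998, Section 2] suggested this use of inverse optimization as a way to assess heuristics for intractable problems. Their algorithms, however, require the forward problem to be polynomially solvable. We ask what their measure allows us to guarantee for the traveling salesman problem (TSP).

Consider a problem $\min\{cx : x \in \mathbf S\}$ with $c>0$. We say that $x^0\in\mathbf S$ has *distortion* at most $\gamma$ if it is optimal for some cost vector $d$ with

$$c \le d \le \gamma c. \tag{1.1}$$

After multiplication of $d$ by $2/(\gamma+1)$, no cost has changed by more than the fraction $(\gamma-1)/(\gamma+1)$. Distortion is thus a reparametrization of Ahuja and Orlin's measure, which is the value of the weighted $L_\infty$ inverse problem with weights $1/c_j$.

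Let $G=(V,E)$ be a connected undirected graph with $n\ge3$ nodes, $m$ edges and positive rational costs $c$. Parallel edges are allowed. A *tour* is a vector $x\in\mathbb Z_+^E$ that has even degree at every node and whose support is connected and spanning. Equivalently, it counts the edge traversals of a closed walk through all nodes. The *graphical TSP* asks for a cheapest tour (Cornuéjols, Fonlupt and Naddef [1985]). In the *metric TSP*, $G$ is complete, $c$ satisfies the triangle inequality, and we seek a cheapest Hamiltonian cycle.

A solution of distortion $\gamma$ costs at most $\gamma$ times the optimum, but the converse fails. In a cycle with unit costs, doubling a spanning path gives a tour of distortion at least $n-1$. Attaching one very expensive pendant edge makes the relative error of this tour arbitrarily small and preserves the bound. The guarantees of Christofides [1976] and of Karlin, Klein and Oveis Gharan [2021] therefore imply no bound on distortion.

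Figure 1 lists the closest earlier work.

| Subject | References |
|---|---|
| Algorithms that are exact for slightly perturbed data | Orlin, Schulz and Sengupta [2008] |
| Bounded distortion ("certified algorithms") for cuts, clustering and independent sets | Makarychev and Makarychev [2020]; Angelidakis et al. [2019] |
| Steiner tree guarantees on the edges where two solutions differ | Ganesh, Maggs and Panigrahi [2020] |
| Instances whose optimum survives perturbation | Bilu and Linial [2012]; Mihalák et al. [2011] |
| Hardness of optimality testing and of inverse integer programming | Papadimitriou and Steiglitz [1977]; Bulut and Ralphs [2021] |

**Figure 1. Earlier work on optimality under perturbed costs.**

Mihalák et al. solve metric TSP instances that are promised to be 1.8-stable. The TSP result of Ganesh et al. bounds regret under interval uncertainty. Neither result bounds distortion on arbitrary instances. To our knowledge, no polynomial algorithm with constant distortion was known for either form of the TSP.

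Our contributions are the following.

1. For the graphical and metric TSP, we compute a solution of distortion at most 72, together with its cost vector $d$, in polynomial time. In the metric case $d$ is again a metric (Theorem 3).

2. We obtain distortion $11+\varepsilon$ in time polynomial in the input size, $1/\varepsilon$ and $\rho=c_{\max}/c_{\min}$. This solution also costs at most $2+\varepsilon$ times the optimum for $c$ (Theorem 2).

3. Both results follow from an inequality for a version of the TSP with two cost vectors. It bounds the global optimality gap under perturbed costs by the gain of one efficiently computable move (Theorem 1).

Several ingredients come from earlier work. Alternating between improvement and certification follows Makarychev and Makarychev [2020]. Local search on an auxiliary objective was studied by Khanna et al. [1998]. The idea that a parity correction may delete edges as well as add them is due to Mömke and Svensson [2016].

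We do not claim that our constants are best possible. Also, our algorithms choose the tour. They do not solve the inverse problem for a prescribed tour.

## 2. Applications and Limits of Bounded Distortion

This section describes two consequences of bounded distortion and two limits on what can be achieved. For an edge set $A$, we write $c(A)=\sum_{e\in A}c_e$.

**Exchange Heuristics**

If a Hamiltonian cycle $H$ has distortion at most $\gamma$, then (1.1) gives

$$c(H\setminus H')\le\gamma\,c(H'\setminus H)\quad\text{for every Hamiltonian cycle }H'.$$

No exchange, whatever its size, deletes more than $\gamma$ times the cost it inserts. This controls even those parts of the tour that contribute negligibly to its length.

**Stability Analysis**

Suppose that one tour is the unique optimum of a graphical TSP instance for every $d$ with $c\le d\le72c$. Theorem 3 then finds that tour in polynomial time. Uniqueness is required only of the edge multiplicities, so the order of visits may be ambiguous.

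**Limits**

Unless P = NP, no polynomial algorithm for the metric TSP achieves a constant distortion below $123/122$, since this is already impossible for the approximation ratio (Karpinski, Lampis and Schmied [2015]).

For closed walks in directed graphs, the two measures differ sharply. A constant approximation ratio is attainable (Svensson, Tarnawski and Végh [2020]), but constant distortion is not, unless P = NP.

To see this, fix an integer $\gamma$ and take a strongly connected digraph on $k$ nodes. Split each node into an entry and an exit, joined by an arc of cost 1. Give the original arcs cost $1/(\gamma k+1)$. Every tour uses every splitting arc. A Hamiltonian cycle uses each of them once, and under any $d$ satisfying (1.1) its other arcs cost less than 1 in total. If such a cycle exists, every $d$-optimal tour therefore uses each splitting arc once, and so yields a Hamiltonian cycle.

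## 3. Formulating the Problem with Two Cost Vectors

Call an edge set *even* if it has even degree at every node. A *pair* $z=(F,Y)$ consists of a connected spanning edge set $F$ and an even set $Y\subseteq F$. Its tour $x(z)$ equals 1 on $Y$, 2 on $F\setminus Y$, and 0 elsewhere. Under positive costs every optimal tour arises from a pair, since an entry exceeding 2 can be reduced by 2.

For positive vectors $u,w\in\mathbb Q^E$, consider the problem of minimizing

$$f_{u,w}(F,Y)=u(F)-w(Y) \tag{3.1}$$

over all pairs. The graphical TSP is the case $u=2c$, $w=c$. We shall take $u$ larger, which makes the second traversal of an edge cheaper than the first.

An edge $e$ traversed 0, 1 or 2 times contributes, respectively,

$$\varphi_e(0)=0,\qquad \varphi_e(1)=u_e-w_e,\qquad \varphi_e(2)=u_e.$$

Suppose that $u\ge2w$. For a pair $z=(F,Y)$ with tour $x$, define

$$d_e=\begin{cases}w_e&\text{if }e\in F,\\ u_e-w_e&\text{if }e\notin F.\end{cases} \tag{3.2}$$

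The successive increments of $\varphi_e$ are $u_e-w_e$ and $w_e$, and the first is at least the second. Hence $\varphi_e(j)-\varphi_e(x_e)\le d_e(j-x_e)$ for $j=0,1,2$. Summing over the edges gives, for every pair $z^*$,

$$f_{u,w}(z^*)-f_{u,w}(z)\le d\,x(z^*)-d\,x(z).$$

This proves the following.

**Property 1.** *If $u\ge2w>0$ and $z$ minimizes $f_{u,w}$, then $x(z)$ is an optimal tour for the costs (3.2).*

We next pass from tours to Hamiltonian cycles. Let $c$ be a metric, and let the tour $x$ be optimal for some $d$ satisfying (1.1). Let $\bar d$ be the shortest path metric of $d$. The triangle inequality for $c$ gives $c\le\bar d\le\gamma c$.

Shortcut an Euler walk of $x$ to a Hamiltonian cycle $H$. Then $\bar d(H)\le dx$ and $c(H)\le cx$. Any Hamiltonian cycle $H'$ expands along shortest paths into a tour of $d$-cost $\bar d(H')$. Therefore $\bar d(H')\ge dx\ge\bar d(H)$.

**Property 2.** *Let $c$ be a metric. From a tour $x$ that is optimal for a given $d$ satisfying (1.1), we can compute in polynomial time a metric $\bar d$ satisfying (1.1) and a $\bar d$-optimal Hamiltonian cycle $H$ with $c(H)\le cx$.*

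It remains to find a pair that minimizes (3.1) for suitable $u$ and $w$.

## 4. Improving a Pair

In this section and the next, $u$ and $w$ are arbitrary positive vectors and $f=f_{u,w}$.

Call a pair $(F,Y)$ *tight* if $F$ has minimum $u$-cost among the connected spanning supersets of $Y$. Any even set $Y$ can be completed to a tight pair by contracting $Y$ and computing a minimum spanning tree.

Fix a tight pair $z=(F,Y)$, and put $P=F\setminus Y$. Fix a root $r$ and an Euler walk $W$ of $x(z)$ that starts and ends at $r$. Each edge of $Y$ is traversed exactly once, so $W$ directs and orders these edges.

For a nonempty set $S\subseteq V\setminus\{r\}$, let $\delta(S)$ be its cut in $G$, and define its *gap* to be $\min\{u_e:e\in\delta(S)\}$. Call $S$ *narrow* if $W$ enters it exactly once. The walk then leaves $S$ exactly once, and it is in $S$ precisely between these two traversals. A narrow set is determined by the two traversals, so the $O(m^2)$ narrow sets can be listed in polynomial time.

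For $e\in Y$, let $b_e^+$ be the largest gap of a narrow set that $e$ enters. Let $b_e^-$ be the largest gap of a narrow set that $e$ leaves. An empty maximum is zero. Put

$$b_e=\min\{b_e^+,b_e^-\},$$

so that $0\le b_e\le u_e$. Now give each edge a price:

$$\sigma_e=\begin{cases}
w_e-\tfrac14(u_e-b_e)&\text{if }e\in Y,\\
-w_e&\text{if }e\in P,\\
u_e-w_e&\text{if }e\notin F.
\end{cases} \tag{4.1}$$

A *move* chooses an even set $C$ and completes $Y\triangle C$ to a tight pair $z_C$. We will show that the linear function $\sigma(C)$ bounds the change in $f$, including the cost of restoring connectivity.

Let $R=C\cap Y$, and let $Z$ be an edge set of minimum $u$-cost such that $(F\setminus R)\cup Z$ is connected and spanning. The set $(F\setminus R)\cup Z\cup(C\setminus F)$ contains $Y\triangle C$. Hence

$$f(z_C)-f(z)\le u(Z)-u(R)+w(R)-w(C\cap P)+(u-w)(C\setminus F). \tag{4.2}$$

For $t\ge0$, consider the graph on $V$ with edge set $(F\setminus R)\cup\{e:u_e\le t\}$. Let $p_t$ be the number of its components that do not contain $r$. By Kruskal's algorithm,

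$$u(Z)=\int_0^\infty p_t\,dt.$$

Fix $t$, and suppose that $q$ of these $p_t$ components are narrow. Define

$$\alpha_t=|\{e\in R:u_e>t\}|,\qquad \beta_t=|\{e\in R:b_e>t\}|.$$

Each of the components has gap greater than $t$. The walk passes between components only along edges counted by $\alpha_t$, each of which it traverses once. It enters each of the $p_t-q$ components that are not narrow at least twice, so

$$\alpha_t\ge q+2(p_t-q). \tag{4.3a}$$

Among the same $\alpha_t$ edges, $q$ enter narrow components and $q$ leave narrow components. At least $2q-\alpha_t$ edges do both, and each such edge has $b_e>t$. Thus

$$\beta_t\ge2q-\alpha_t. \tag{4.3b}$$

Twice (4.3a) plus (4.3b) gives $4p_t\le3\alpha_t+\beta_t$. Integrating yields $u(Z)\le\frac34u(R)+\frac14b(R)$. Substituting this in (4.2), we obtain the following.

**Property 3.** *For every even set $C$, we have $f(z_C)-f(z)\le\sigma(C)$.*

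An even edge set of minimum weight can be found in polynomial time for arbitrary rational weights, including negative ones. This is the $T$-join problem with $T=\emptyset$, which reduces to weighted matching (Edmonds and Johnson [1973]; Schrijver [2003, Chapter 29]). We write $z^+$ for the pair $z_C$ obtained from an even set $C$ minimizing $\sigma(C)$.

## 5. Certifying a Pair

We now show that the same prices give a lower bound for every competitor of $z$. Keep the notation of Section 4, and let $z^*=(F^*,Y^*)$ be any pair. Put $C=Y\triangle Y^*$ and $R=Y\setminus Y^*$. Call the edges of $F\setminus F^*$ *deleted*. Every deleted edge of $Y$ belongs to $R$.

Our aim is the inequality

$$u(F\setminus F^*)\le (u-b)(R)+2u(F^*\setminus F). \tag{5.1}$$

Fix $t\ge0$, and let $N=\{e\in F^*\setminus F:u_e>t\}$. By integration over $t$, it suffices to prove

$$|\{e\in F\setminus F^*:u_e>t\}|\le|\{e\in R:b_e\le t<u_e\}|+2|N|. \tag{5.2}$$

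**Classes of Edges**

A *$t$-cut* is a cut of $G$, possibly empty, all of whose edges have $u_e>t$. The $t$-cuts form a vector space over $\mathrm{GF}(2)$ under symmetric difference.

On the set $\{e\in Y:u_e>t\}$, write $e\sim e'$ if $e=e'$ or some $t$-cut meets $F$ in exactly $\{e,e'\}$. Taking symmetric differences shows that this is an equivalence relation. We order the members of each class along $W$.

If $e\sim e'$ and $e$ precedes $e'$, let $S(e,e')$ be the side of the corresponding cut that avoids $r$. It is narrow, its gap exceeds $t$, and the walk is in it precisely between $e$ and $e'$. We need two facts.

*(a) The first and last edges of a class satisfy $b_e\le t<u_e$.*

Suppose that the first edge $e$ has $b_e^->t$. Then it leaves a narrow set of gap greater than $t$. The walk crosses the cut of this set only twice, so the entering edge is also in $Y$. That edge is an earlier member of the class, which is a contradiction. Symmetrically, the last edge has $b_e^+\le t$.

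*(b) Distinct classes do not interleave.*

Suppose that $e_1,e_2,e_3,e_4$ occur in this order, with $e_1\sim e_3$ and $e_2\sim e_4$. The walk is in $S(e_1,e_3)\cap S(e_2,e_4)$ precisely between $e_2$ and $e_3$. The cut of this intersection lies in the union of two $t$-cuts. It is therefore a $t$-cut meeting $F$ in $\{e_2,e_3\}$, and all four edges belong to one class.

Let $k_\Gamma$ be the number of deleted edges in class $\Gamma$. Let $k_P$ be the number of deleted edges $e\in P$ with $u_e>t$. The left side of (5.2) equals $k_P+\sum_\Gamma k_\Gamma$.

**The Connectivity Count**

In each class with $k_\Gamma\ge1$, fix one deleted edge. For each other deleted edge of the class, take the $t$-cut that meets $F$ in these two edges.

For each deleted $e\in P$ with $u_e>t$, take the cut between the two components of $F-e$. Tightness implies that $F-e$ is disconnected and that $e$ is a $u$-cheapest edge of this cut. It is thus a $t$-cut meeting $F$ only in $e$.

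The chosen cuts are linearly independent, because their intersections with $F$ are. Every nonzero vector in their span is a nonempty $t$-cut that avoids $F\cap F^*$. Since $F^*$ is connected and spanning, this cut meets $N$. Restriction to $N$ is therefore injective on the span, and comparing dimensions gives

$$k_P+\sum_{\Gamma:\,k_\Gamma\ge1}(k_\Gamma-1)\le|N|. \tag{5.3}$$

**The Parity Count**

One deleted edge remains to be counted in each class with $k_\Gamma\ge1$. There are two cases.

**Case 1.** The first or last edge of the class lies in $R$. By (a), the class contributes at least one edge to the first term on the right of (5.2).

**Case 2.** Neither the first nor the last edge lies in $R$. Call the class *exceptional*. We show that there are at most $|N|$ exceptional classes.

Let $O$ be the set of nodes of odd degree in $C\cap N$. Then $|O|\le2|N|$. In an exceptional class, let $e_1$ be the first edge, $e_3$ the last edge, and $e_2$ a deleted edge. Then $e_2\in C$ and $e_1,e_3\notin C$. Call the disjoint sets $S(e_1,e_2)$ and $S(e_2,e_3)$ the *halves* of the class, and call their union its *block*.

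The cut of either half meets $C\cap F$ only in $e_2$. Because $C$ is even, this cut contains an odd number of edges of $C\setminus F$. All these edges lie in $N$. Thus each half contains an odd number of nodes of $O$, and each block contains an even number.

The walk is in a half or a block during exactly one time interval. By (b), the intervals of two blocks are either disjoint, or one lies within the interval of a half of the other. The same alternative therefore holds for the node sets.

Remove from each half the maximal blocks nested in it. These blocks are disjoint, and each contains an even number of nodes of $O$. The remainder of the half thus still contains a node of $O$. Moreover, the remainders of all the halves are pairwise disjoint. Hence there are at most $|O|/2\le|N|$ exceptional classes.

The two cases and (5.3) prove (5.2), and therefore (5.1).

**The Perturbed Costs**

Define

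$$u'_e=\begin{cases}\tfrac14u_e&\text{if }e\in F,\\ \tfrac32u_e&\text{if }e\notin F.\end{cases} \tag{5.4}$$

Using (5.1), and then $C\setminus F\subseteq F^*\setminus F$, we get

$$\begin{aligned}
f_{u',w}(z^*)-f_{u',w}(z)
&=\tfrac32u(F^*\setminus F)-\tfrac14u(F\setminus F^*)+w(R)-w(Y^*\setminus Y)\\
&\ge u(F^*\setminus F)-\tfrac14(u-b)(R)+w(R)-w(C\cap P)-w(C\setminus F)\\
&\ge\sigma(C).
\end{aligned}$$

Property 3 and the choice of $z^+$ give $\sigma(C)\ge f(z^+)-f(z)$. We have proved the following theorem.

**Theorem 1.** *Given positive rational vectors $u,w$ and a pair $z$ that is tight for $u$, we can compute in polynomial time a tight pair $z^+$ such that every pair $z^*$ satisfies*

$$f_{u',w}(z)-f_{u',w}(z^*)\le f_{u,w}(z)-f_{u,w}(z^+),$$

*where $u'$ is given by (5.4). In particular, either $z^+$ improves on $z$ under $f_{u,w}$, or $z$ is a global minimizer of $f_{u',w}$.*

## 6. Solving the Problem with a Bounded Cost Ratio

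Let $0<\varepsilon\le1$ be rational, and put $\lambda=\varepsilon c_{\min}/11$. Obtain $w$ by rounding each entry of $c$ up to a multiple of $\lambda$. Then $c\le w\le(1+\varepsilon/11)c$. Set $u=8w$.

Let $T$ be a minimum spanning tree for $w$. Start from the tight pair $z=(T,\emptyset)$, and replace $z$ by $z^+$ as long as this decreases $f=f_{u,w}$. Every value of $f$ is a nonnegative multiple of $\lambda$, and the initial value is $8w(T)$. The process therefore stops after $O(n\rho/\varepsilon)$ moves.

By Theorem 1, the final pair $z=(F,Y)$ minimizes $f_{u',w}$, where $u'=2w$ on $F$ and $u'=12w$ elsewhere. By Property 1, its tour $x$ is optimal for

$$d_e=\begin{cases}w_e&\text{if }e\in F,\\ 11w_e&\text{if }e\notin F.\end{cases}$$

These costs satisfy $c\le d\le(11+\varepsilon)c$.

Let OPT be the minimum $c$-cost of a tour. Every tour contains a spanning tree, so

$$cx\le2w(F)-w(Y)\le\tfrac14f(z)\le2w(T)\le(2+\varepsilon)\,\mathrm{OPT}.$$

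For integer costs we may take $w=c$ without rounding. With Property 2, this establishes the next theorem.

**Theorem 2.** *For the graphical TSP with positive rational costs and rational $0<\varepsilon\le1$, we can compute a vector $d$ with $c\le d\le(11+\varepsilon)c$ and a $d$-optimal tour of $c$-cost at most $(2+\varepsilon)\mathrm{OPT}$. The time is polynomial in the input size, $1/\varepsilon$ and $c_{\max}/c_{\min}$. For integer costs, the factors 11 and 2 are attained with $O(nc_{\max})$ moves. For the metric TSP, the same holds with a metric $d$ and a Hamiltonian cycle.*

## 7. The General Problem

For arbitrary rational costs, the number of moves in Section 6 has no evident polynomial bound. A change on cheap edges may enable a change on expensive edges, after which the cheap edges must be treated again. We prevent this by applying the perturbation (5.4) during the search, proceeding from expensive edges to cheap ones.

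**The Algorithm**

Put $\eta=1/400$, $B=30000m$ and $s_i=c_{\max}B^{-i}$. Partition the edges into the sets

$$E_i=\{e:s_{i+1}<c_e\le s_i\},\qquad i=0,\dots,L,$$

where $L=\lfloor\log_B\rho\rfloor$. Let $E_{-1}=E_{L+1}=\emptyset$.

Initially $u=32.4c$, $w=(1+2\eta)c$, and $z$ is any pair. We write $f$ for $f_{u,w}$ with the current vectors. Phase $i=0,\dots,L+1$ has three steps.

1. Replace $z=(F,Y)$ by a tight pair with the same $Y$.

2. While $f(z)-f(z^+)>s_{i+1}$, replace $z$ by $z^+$.

3. For every $e\in E_{i-1}\cup E_i$, use the current pair $(F,Y)$ to update

$$u_e\leftarrow\begin{cases}\tfrac14u_e-\eta c_e&\text{if }e\in F,\\ \tfrac32u_e+\eta c_e&\text{if }e\notin F,\end{cases}
\qquad
w_e\leftarrow\begin{cases}w_e+\eta c_e&\text{if }e\in Y,\\ w_e-\eta c_e&\text{if }e\notin Y.\end{cases} \tag{7.1}$$

Each edge is updated exactly twice, so all numbers have polynomial size. The extreme possible values of $u_e/c_e$ are

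$$\frac{32.4}{16}-\frac54\eta>2.02\qquad\text{and}\qquad \frac94\cdot32.4+\frac52\eta<73.$$

Throughout the algorithm, therefore,

$$c\le w\le1.01c,\qquad 2w\le u\le73c. \tag{7.2}$$

**Correctness**

The *excess* of a fixed pair $z^*$ is $f(z^*)-f(z)$, evaluated with the current $f$ and $z$. It never decreases. Indeed, Steps 1 and 2 do not increase $f(z)$, and Step 3 changes each coefficient in the direction that favors $z$.

Call a pair a *rival* while its excess is nonpositive. The current pair is always a rival, and a rival at any time was a rival at every earlier time. Two pairs *agree* on an edge if their tours use it equally often. We claim:

$$\text{At the end of phase }i,\text{ all rivals agree on }E_0\cup\dots\cup E_{i-1}. \tag{7.3}$$

For $i=0$ there is nothing to prove. Let $i\ge1$, let $z$ be the final pair of phase $i$, and let $z^*$ be a rival at the end of that phase. Both were rivals at the end of phase $i-1$. By induction, they agree on $E_0\cup\dots\cup E_{i-2}$. Suppose that they disagree on an edge of $E_{i-1}$.

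Let $u,w$ be the vectors just before Step 3. Theorem 1 and the stopping rule of Step 2 give

$$f_{u',w}(z^*)-f_{u',w}(z)\ge-s_{i+1}.$$

We compare the excess after Step 3 with this quantity, edge by edge.

**Case 1.** $e\in E_j$ with $j\le i-2$. The pairs agree on $e$, so it contributes to neither quantity.

**Case 2.** $e\in E_{i-1}\cup E_i$. The update (7.1) applies (5.4) with an additional margin in favor of $z$. If the pairs disagree on $e$, its contribution increases by at least $\eta c_e$. For the assumed edge of $E_{i-1}$, this exceeds $\eta s_i$.

**Case 3.** $e\in E_j$ with $j>i$. The contribution decreases by at most $|u'_e-u_e|\le73s_{i+1}$.

The excess after Step 3 is consequently at least

$$\eta s_i-(73m+1)s_{i+1}=(2m-1)s_{i+1}>0.$$

This contradicts the assumption that $z^*$ is a rival, and proves (7.3).

After the last phase, the only rival is $z$ itself, so $z$ minimizes $f$. By (7.2), Property 1 applies, and its vector $d$ satisfies $c\le d\le72c$.

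**Running Time**

For $i\ge1$, every pair visited in phase $i$ was a rival at the end of phase $i-1$. These pairs therefore agree on all edges of cost greater than $s_{i-1}$. For $i=0$ there are no such edges.

By (7.2), the values of $f$ during Step 2 differ by at most $73ms_{i-1}$. Each move gains more than $s_{i+1}$, so a phase makes at most $73mB^2=O(m^3)$ moves. There are $O(1+\log\rho)$ phases. With Property 2, we obtain our main result.

**Theorem 3.** *There is a deterministic polynomial-time algorithm that, given a connected undirected graph with positive rational costs $c$, returns a vector $d$ with $c\le d\le72c$ and an optimal graphical TSP tour for $d$. Given a finite rational metric $c$, it returns a metric $d$ with $c\le d\le72c$ and a Hamiltonian cycle that is optimal for $d$.*

Unless P = NP, the best distortion attainable in polynomial time for the metric TSP thus lies between $123/122$ and 72. Its exact value remains open.
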